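# Buckets on the Move: Near-Optimal Dynamic Shortest-Path Trees in Undirected Graphs with Random Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the maintenance of an exact shortest-path tree under edge insertions and deletions. The graph and the update sequence are arbitrary but do not depend on the edge weights, which are independent and uniform in $[0,1]$. For undirected graphs we give a sequential, bucket-based Monte Carlo algorithm with total average-case time $\mathcal{O}(N\log^4 N+\mathbf{E}[R]\log^6 N)$. Here $N$ counts the nodes and all edges that are ever present, and $R$ is the number of parent changes in the tree. Reading the input and keeping the tree explicitly takes $\Omega(N+R)$ time, so the bound is optimal up to polylogarithmic factors for every single update sequence. In particular, the amortized update time on $n$ nodes is $\tilde{\mathcal{O}}(n)$, however dense the graph is. On directed graphs the same algorithm handles a sequence of only insertions or only deletions in $\tilde{\mathcal{O}}(N\cdot(1+\mathbf{E}[\mathcal{L}]))$ total average-case time, where $\mathcal{L}$ is the largest finite distance that occurs.

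## 1 Introduction

A solution to the *single-source shortest-path problem* (SSSP) is usually stored as a *shortest-path tree*. Given a graph with $n$ nodes, a source $s$, and positive edge weights $c(e)$, the tree assigns to each reachable node $v\neq s$ its *parent edge*, the last edge of a lightest path from $s$ to $v$. In the *dynamic* problem the graph runs through a sequence $G_0,\dots,G_U$. Each *update* inserts or deletes one edge, and the tree must be repaired before the next update is revealed. Parallel edges are allowed, and every insertion creates a new edge. We write $m$ for the number of edges that are ever present and put $N=n+m$; note that $U\le 2m$. A sequence of only insertions or only deletions is called *partially dynamic*.

One update can alter almost all distances and yet leave nearly the whole tree in place. The unavoidable amount of change is the *recourse* $R$, the number of pairs $(v,t)$ such that update $t$ changes the parent edge of $v$. Gaining or losing a parent edge counts as a change. An algorithm that reads its input and keeps the parent edges explicitly needs $\Omega(N+R)$ time. We ask whether roughly this much time is also sufficient.

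We use the *average-case* model familiar from static SSSP, in which only the weights are random. The graphs $G_t$ are chosen by an adversary who does not see the weights. The weights are independent, and each has a density on $[0,1]$ that is bounded by some $\phi=N^{\mathcal{O}(1)}$. The main example is the uniform distribution, where $\phi=1$. Our algorithm does not need to know the densities.

The machine is a sequential RAM with unit-cost arithmetic on reals and access to uniform random numbers. The operations $\lfloor\cdot\rfloor$ and $\lfloor\log_2\cdot\rfloor$ are available; we use them only to locate buckets. For simplicity $N$ is known in advance. The notation $\tilde{\mathcal{O}}$ hides factors polylogarithmic in $N$.

### 1.1 Previous Work.

With uniform random weights, static SSSP takes linear average-case time on every directed graph [9, 14]. The parallel $\Delta$-stepping algorithm [16] groups tentative distances into buckets of one common width. Meyer [15] replaced this width by *individual step-widths*: each node uses a power of two determined by its in-degree, and all widths are in use simultaneously. That idea is our starting point.

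Much less is known for exact dynamic SSSP. Unweighted partially dynamic graphs can be handled in $\mathcal{O}(mn)$ total time [7], and algebraic methods give subquadratic update time for unweighted fully dynamic graphs [2]. Almost-linear total time is possible in partially dynamic graphs if approximate distances suffice [6]. For exact distances with general weights, Roditty and Zwick [20] asked whether $\tilde{\mathcal{O}}(mn)$ total time is possible in the partially dynamic case. Saha et al. [21] noted that nothing essentially better than recomputation after each update was known. They proved an $m^{2-o(1)}$ lower bound under the Minimum-Weight 4-Clique hypothesis. Hypotheses of this kind have been unsettled by truly subcubic all-pairs algorithms [1], and nothing below depends on them.

*Output-sensitive* algorithms are the closest to ours. Ramalingam and Reps [19] pay for every edge incident to a node whose distance changes. Frigioni et al. [8] spend $\mathcal{O}(\sqrt m\log n)$ time per affected node in general graphs, and $\mathcal{O}(\log n)$ in classes such as planar graphs. Narváez et al. [17] move whole branches of the tree at once, but still scan the edges of these branches. All of these algorithms may need $\Omega(m)$ time for an update that changes one parent edge. Logarithmic time per *tree change* is known for a source that moves around a face of a planar or bounded-genus graph [4, 12]. Those results rely on the embedding.

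Among average-case results, Peres et al. [18] maintain all-pairs shortest paths in $\mathcal{O}(\log^2 n)$ expected time per random edge update in the complete digraph. Meir and Paz [13] study other dynamic problems under random perturbations of the update sequence. We know of no earlier result for arbitrary graphs and adversarial updates with random weights.

### 1.2 New Results.

We present one algorithm and several bounds for it. With high probability it holds the exact tree after every update. It returns a parent edge in constant time and a distance in $\mathcal{O}(\log n)$ time. All bounds are expected total times in the model above.

**Undirected graphs (Theorem 2).** If the densities are non-increasing, for instance uniform, then any sequence of insertions and deletions takes
$$\mathcal{O}(N\log^4N+\mathbf{E}[R]\log^6N)$$
time. This is within a polylogarithmic factor of the lower bound $\Omega(N+\mathbf{E}[R])$ on each individual sequence, whatever the degrees, the diameter, or the depth of the tree. Since $R\le nU$, it also gives $\tilde{\mathcal{O}}(n)$ amortized time per update after a near-linear initialization. Recomputation needs $\Theta(n^2)$ time per update on dense graphs.

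**Directed or undirected graphs (Theorem 3).** Partially dynamic sequences take $\tilde{\mathcal{O}}(n+\phi\, m\,(1+\mathbf{E}[\mathcal{L}]))$ time, where $\mathcal{L}<n$ is the largest finite distance that occurs. For constant $\phi$ this is the $\tilde{\mathcal{O}}(mn)$ bound asked for in [20]. It is near-linear if, in addition, the distances are polylogarithmic, as in the Web-like graphs that motivate [15]. With uniform weights, redrawing the weight of a uniformly random edge takes $\tilde{\mathcal{O}}(1+\mathbf{E}[\mathcal{L}_0])$ amortized time, where $\mathcal{L}_0$ is the largest finite distance in the initial graph.

The first bound is special to undirected graphs with random weights in the following sense. Extending it to directed graphs, or to adversarial weights, would give near-quadratic Boolean matrix multiplication (Proposition 1).

The algorithm carries out an update continuously, as in parametric shortest-path methods [4, 11, 23], so that one subtree slides against the rest of the tree. The difficulty is to notice when an edge between the two parts becomes tight, without examining all such edges. We give each non-tree edge an individual step-width proportional to its slack. The edge is examined only when the sliding subtree passes a boundary of randomly shifted buckets of that width. Random checks of this kind are familiar from threshold monitoring [5]. Because our buckets are nested, it suffices to know the narrowest edge between the two parts, and a dynamic minimum spanning forest supplies it.

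For the analysis we fix all weights but one, as is usual in smoothed analysis [3]. In an undirected graph, the probability that an edge is examined then turns out to be controlled by the probability that its role in the tree changes.

Section 2 introduces slacks and the continuous view of an update. Section 3 contains the algorithm and its analysis, and Section 4 lists open questions.

## 2 Preliminaries

### 2.1 Arcs and Slacks.

A directed edge is one *arc*. An undirected edge is a pair of opposite arcs with a common weight. Assume $N\ge2$, and let $\Lambda$ be the least power of two that is at least $N^3$. For each $v\ne s$ we add a permanent *backup arc* $(s,v)$ of weight $\Lambda$. From now on $G_t$ includes the backup arcs. At most $2N$ arcs ever occur.

Let $d_t(v)$ be the distance from $s$ to $v$ in $G_t$. It is the original distance if $v$ was reachable without backup arcs, and $\Lambda$ otherwise. We continue to call nodes of the second kind *unreachable*.

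All other weights lie in $(0,1]$. They are *generic* if shortest paths from $s$ are unique in every $G_t$. Random weights are generic with probability one, and we assume this throughout. Let $T_t$ be the shortest-path tree of $G_t$. The *slack* of an arc $e=(u,v)$ is
$$\mathrm{sl}_t(e)=d_t(u)+c(e)-d_t(v).$$
It is zero for arcs of $T_t$ and lies in $(0,2\Lambda]$ for all others. For an arc present in both $G_{t-1}$ and $G_t$ we put $x_t(e)=|\mathrm{sl}_t(e)-\mathrm{sl}_{t-1}(e)|$.

### 2.2 Updates as Sweeps.

Update $t$ is *active* if it deletes an arc $f=(a,b)$ of $T_{t-1}$, or if it inserts an arc $f=(a,b)$ with $d_{t-1}(a)+c(f)<d_{t-1}(b)$. Other updates change no distance. At most one of the two arcs of an undirected edge can play the role of $f$. The other one does not affect the distances; we delete it first or insert it last.

Consider an active update. Let $H$ consist of the arcs common to $G_{t-1}$ and $G_t$, and let $\mu_{\rm lo}<\mu_{\rm hi}$ be the two values $d_{t-1}(b)$ and $d_t(b)$. Obtain $H^\mu$ from $H$ by adding a virtual arc $(s,b)$ of weight $\mu$. The distances in $H^\mu$ are
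$$d^\mu(v)=\min\{\mathrm{dist}_H(s,v),\ \mu+\mathrm{dist}_H(b,v)\}.$$
For $\mu=\mu_{\rm lo}$ these are the distances with $f$, and for $\mu=\mu_{\rm hi}$ those without $f$. Thus the update can be carried out by a *sweep* that moves $\mu$ from $d_{t-1}(b)$ to $d_t(b)$.

Since $\mathrm{dist}_H(s,b)=\mu_{\rm hi}$, each node has a value $\tau(v)\in[\mu_{\rm lo},\mu_{\rm hi}]$ such that
$$d^\mu(v)=\mathrm{dist}_H(s,v)-\max\{0,\tau(v)-\mu\}\qquad\text{for }\mu_{\rm lo}\le\mu\le\mu_{\rm hi}.\tag{1}$$
For an arc $e=(u,v)$ of $H$, let $I_t(e)$ be the open interval between $\tau(u)$ and $\tau(v)$. By (1), its length is $x_t(e)$. If update $t$ is not active, we let $I_t(e)$ be empty. These intervals depend only on the graphs and the weights.

## 3 Dynamic Individual Step-Widths

We call our algorithm **DIS-SP** (for **D**ynamic **I**ndividual **S**tep-Widths). Fix a constant $\gamma\ge2$, which determines the error probability, and put $K=2(\gamma+5)\ln N$. In Sections 3.1–3.3 the weights are arbitrary but fixed, and probabilities refer only to the random choices of the algorithm.

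### 3.1 The Algorithm.

Between updates, **DIS-SP** stores the tree, and every non-tree arc is *asleep*. To put an arc $e$ to sleep, it records the current slack $\sigma(e)$ and assigns the step-width $\Delta(e)=2^{\lfloor\log_2(\sigma(e)/K)\rfloor}$. Hence
$$\frac{\sigma(e)}{2K}<\Delta(e)\le\frac{\sigma(e)}{K}\le\Lambda.\tag{2}$$
Both values stay unchanged while $e$ sleeps. The initial tree is computed by Dijkstra's algorithm. An update that is not active only discards the deleted arcs or puts the new arcs to sleep.

For update $t$ the algorithm draws a fresh *offset* $\xi_t$ uniformly from $[0,\Lambda)$. For each power of two $\Delta\le\Lambda$, the points of $\xi_t+\Delta\mathbb{Z}$ cut the $\mu$-axis into buckets. We call these points the *boundaries of width $\Delta$*. The boundaries of an arc $e$ are those of width $\Delta(e)$. The buckets are *nested*: a boundary of some width is also a boundary of every smaller width.

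A sweep starts with $\mu=d_{t-1}(b)$ and cuts the parent arc of $b$. This leaves a forest of two trees, rooted at $s$ and at $b$. Let $S$ be the node set of the second tree. The *label* of a node is the weight of the path from its root, plus $\mu$ if the node is in $S$. During the sweep, slacks are measured with respect to the labels. The parameter $\mu$ rises for a deletion and falls for an insertion.

An arc is *crossing* if exactly one of its ends is in $S$. Only crossing arcs change their slack, and they do so at the same speed as $\mu$. A crossing arc is *closing* if its slack decreases. The closing arcs are those entering $S$ in a deletion, and those leaving $S$ in an insertion. Awake closing arcs are kept in a heap $Q$. The key of such an arc is the value of $\mu$ at which its slack would reach zero. Figure 1 shows the sweep; ties between events are broken arbitrarily.

```
DIS-SP: active update with arc f = (a,b)

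draw the offset;  μ := d(b);  Q := empty heap
cut the parent arc of b       /* discarded if it is f, else awake */
repeat
  advance μ to the nearest of these events and handle it:
  (W) the first boundary, at or beyond μ, of a sleeping
      crossing arc e of smallest width:
        wake e
        if e is closing then insert e into Q
  (P) the nearest key in Q, belonging to e = (u,v):
        remove e from Q
        if e is still crossing then              /* pivot */
          make e the parent arc of v
          the former parent arc of v, if any, is awake
  (E) for insertions only, the point d(a) + c(f):
        make f the parent arc of b
until b has a parent arc
put all awake non-tree arcs to sleep
```

**Figure 1. Pseudo-code for a sweep of DIS-SP.**

A pivot moves the subtree of $v$ to the other side. It changes no label, because the new parent arc has slack zero. The set $S$ only shrinks in a deletion and only grows in an insertion. This has two consequences.

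* A closing arc keeps closing until it stops crossing, and it does not cross again in that sweep. So its key in $Q$ is valid as long as it is crossing.
* A crossing arc that is not closing never becomes closing in that sweep. This includes the former parent arcs.

A run that meets an impossible situation is aborted. Examples are a negative slack, a link that would close a cycle, and the absence of a next event.

### 3.2 Correctness and Number of Wake-Ups.

The danger is that an arc sleeps until its slack has become negative. We describe this danger in terms of the offsets alone, without reference to the run of the algorithm.

**Definition 1** *Let $e$ be a non-tree arc of $G_{t_0}$, let $\sigma=\mathrm{sl}_{t_0}(e)$, and let $\Delta$ be the corresponding step-width. Concatenate the intervals $I_t(e)$ for $t>t_0$, as long as $e$ exists, each traversed in the direction of its sweep. If their total length is at least $\sigma/2$, let $J_t\subseteq I_t(e)$ be the open intervals that make up the first $\sigma/2$ of this length. In that case the pair $(e,t_0)$ is* **missed** *if no $J_t$ contains a point of $\xi_t+\Delta\mathbb{Z}$.*

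*The offsets are* **good** *if no pair is missed and no boundary of any update coincides with one of the values $\tau(v)$ of that update.*

**Lemma 1** *The offsets are good with probability at least $1-N^{-\gamma}$.*

**Proof:** Every step-width $\Delta$ divides $\Lambda$. Hence a fixed interval $J$ contains a point of $\xi_t+\Delta\mathbb{Z}$ with probability $\min\{1,|J|/\Delta\}$. The offsets are independent, so by (2) a given pair is missed with probability at most
$$\prod_t\bigl(1-\min\{1,|J_t|/\Delta\}\bigr)\le e^{-\sigma/(2\Delta)}\le e^{-K/2}=N^{-\gamma-5}.$$
There are at most $2N(2N+1)\le N^5$ pairs. The second requirement excludes only countably many values of each offset. $\square$

**Lemma 2** *If the offsets are good, then* **DIS-SP** *is not aborted and holds $T_t$ after every update $t$. Moreover:*

*(i) the slack of a sleeping arc $e$ always lies between $\sigma(e)/2$ and $3\sigma(e)/2$;*

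*(ii) an arc $e$ is woken in update $t$ only if $I_t(e)$ contains one of its boundaries.*

**Proof:** Define the *mileage* of a sleeping arc as the total distance covered by $\mu$ while the arc was crossing, counted since it was last put to sleep. The slack of $e$ differs from $\sigma(e)$ by at most its mileage. We follow the run up to the first moment, if there is one, at which some sleeping arc $e$ has mileage $\sigma(e)/2$.

Up to this moment all sleeping arcs have positive slack, and all forest arcs have slack zero. Awake arcs have nonnegative slack: a closing arc is pivoted when its slack reaches zero, and the slack of the others does not decrease. So the labels are weights of paths in $H^\mu$ that no arc can improve, which means that they equal $d^\mu$.

In an insertion the labels only decrease, and all labels in $S$ are at least $\mu>d_{t-1}(a)\ge0$. Thus neither $s$ nor $a$ enters $S$, and all links are legal. In a deletion the backup arc of $b$ is closing throughout, so there is always a next event. When a sweep ends, the forest is a spanning tree of $G_t$ and no arc has negative slack. Hence each finished update has produced $T_t$. In particular, each recorded value $\sigma(e)$ equals $\mathrm{sl}_{t_0}(e)$ for the time $t_0$ at which $e$ was put to sleep.

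The label of $v$ moves with $\mu$ exactly while $v\in S$, and $v$ changes sides at most once per sweep. Comparison with (1) shows that $v\in S$ when $\mu<\tau(v)$, and $v\notin S$ when $\mu>\tau(v)$. Therefore
$$e=(u,v)\text{ is crossing for all }\mu\in I_t(e),\text{ and otherwise at most at }\tau(u)\text{ and }\tau(v).\tag{3}$$

Since the buckets are nested, every boundary of a sleeping crossing arc is also a boundary of the narrowest such arc. So event (W) prevents $\mu$ from moving past a boundary of an arc that is asleep and crossing.

Now suppose that $e$, put to sleep at time $t_0$, does reach mileage $\sigma(e)/2$. By (3), $\mu$ has then traversed all intervals $J_t$ of the pair $(e,t_0)$ while $e$ was asleep and crossing. None of these intervals can contain a boundary of $e$. Thus the pair is missed, a contradiction.

Hence the argument covers the entire run, and (i) follows. Statement (ii) follows from (3), because an arc is woken only at one of its boundaries and while it is crossing, and no boundary equals a value $\tau(v)$. $\square$

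For an arc $e$ that is present in both $G_{t-1}$ and $G_t$ and is not in $T_{t-1}$, put
$$w_t(e)=\min\Bigl\{1,\ \frac{3K\,x_t(e)}{\mathrm{sl}_{t-1}(e)}\Bigr\}.$$
Put $w_t(e)=0$ for all other arcs, and let $W=\sum_t\sum_e w_t(e)$. Thus $W$ measures the *relative* change of the slacks.

**Lemma 3** *The probability that the offsets are good and $e$ is woken in update $t$ is at most $w_t(e)$.*

**Proof:** With good offsets, only arcs outside $T_{t-1}$ that are present in both graphs can be woken. For such an arc, Lemma 2(i) and (2) give
$$\Delta(e)>\frac{\sigma(e)}{2K}\ge\frac{\mathrm{sl}_{t-1}(e)}{3K}.$$
Let $\Delta^*$ be the least power of two above $\mathrm{sl}_{t-1}(e)/(3K)$. Then $\Delta^*\le\Delta(e)$, and $\Delta^*$ does not depend on the offsets. By Lemma 2(ii) and nesting, waking $e$ requires that $I_t(e)$ contains a boundary of width $\Delta^*$. This has probability $\min\{1,x_t(e)/\Delta^*\}\le w_t(e)$. $\square$

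### 3.3 Fast Arc Selection.

The buckets are never stored, and empty ones are never visited. What event (W) needs is a sleeping crossing arc of smallest width. We use two known data structures.

* *Dynamic trees* [22] maintain a forest of rooted trees with edge weights. They support linking, cutting, finding the root of a node, and computing the weight of its root path, each in $\mathcal{O}(\log n)$ time.
* The deterministic algorithm of Holm, de Lichtenberg and Thorup [10] maintains a *minimum spanning forest* of an initially edgeless graph on $\mathcal{O}(N)$ nodes. It takes $\mathcal{O}(\log^4N)$ amortized time per edge insertion or deletion. Parallel edges can be accommodated by subdividing them.

**Lemma 4** **DIS-SP** *can be implemented in $\mathcal{O}(\log^4N)$ amortized time per initial arc, per update, and per wake-up.*

**Proof:** Keep the current forest in dynamic trees. Given $\mu$, this yields any label, any slack, and membership in $S$ in $\mathcal{O}(\log n)$ time.

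Also keep an undirected auxiliary graph. It contains the arcs of the current forest with key $0$ and each sleeping arc $e$ with key $\Delta(e)>0$. We maintain its minimum spanning forest, together with the list of those edges in it that have positive key. The arcs of key $0$ are acyclic and lightest, so they all belong to the minimum spanning forest. Between the events of a sweep they form exactly two components, $S$ and its complement. Hence the list is empty if no sleeping arc is crossing. Otherwise it consists of one sleeping crossing arc of smallest width. The next boundary of this arc is obtained by one rounding operation.

Each wake-up causes at most one heap insertion, one heap removal, and one pivot. It also causes at most two arcs to be put to sleep, namely the arc itself or a displaced parent arc. Each of these actions needs a constant number of operations on the two data structures and the heap. So do the start and the end of an update, and the insertion of an initial arc. $\square$

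The lemmas so far give a bound that holds for all generic weights.

**Theorem 1** *Fix an update sequence on a directed or undirected graph and generic weights in $(0,1]$. With probability at least $1-N^{-\gamma}$,* **DIS-SP** *maintains the exact shortest-path tree throughout, returning parent edges in $\mathcal{O}(1)$ time and distances in $\mathcal{O}(\log n)$ time. Its expected total update time is $\mathcal{O}((N+W)\log^4N)$.*

**Proof:** Correctness follows from Lemmas 1 and 2. By Lemma 3, runs with good offsets contribute at most $W$ to the expected number of wake-ups. In any run, each arc is woken at most once per update. So the remaining runs contribute at most $N^{-\gamma}\cdot4N^2\le4$. Now apply Lemma 4. $\square$

### 3.4 Performance for Random Edge Weights.

It remains to bound $\mathbf{E}[W]$, where the expectation is now over the weights. We first dispose of the backup arcs.

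**Lemma 5** *The backup arcs contribute at most $12K+Z$ to $W$, where $Z$ is the number of pairs $(v,t)$ such that $v$ becomes unreachable in update $t$.*

**Proof:** If the backup arc of $v$ is not in $T_{t-1}$, then $v$ is reachable and the arc has slack at least $\Lambda-n\ge\Lambda/2$. If $v$ stays reachable, the slack changes by at most $n$, so the arc contributes at most $6Kn/\Lambda$. Over all $v$ and $t$ these terms sum to at most $6Kn^2U/N^3\le12K$. If $v$ becomes unreachable, the arc contributes at most $1$. $\square$

Next, consider an ordinary edge $e$ from $u$ to $v$, directed or undirected, and fix all other weights. For each time $j$ at which $e$ is present, let $A_j$ and $B_j$ be the values that $d_j(u)$ and $d_j(v)$ would have if $c(e)$ were $1$. Put $\theta_j=B_j-A_j$. These numbers do not depend on the actual weight $c=c(e)$.

**Lemma 6** *We have*
$$d_j(v)-d_j(u)=\begin{cases}\min\{c,\theta_j\}&\text{if $e$ is directed,}\\ \max\{-c,\min\{c,\theta_j\}\}&\text{if $e$ is undirected.}\end{cases}$$

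**Proof:** Let $A'$ and $B'$ be the distances of $u$ and $v$ in $G_j$ without $e$. A simple path to $v$ can use $e$ only as its last edge, so $d_j(v)=\min\{B',A'+c\}$. Likewise $d_j(u)=\min\{A',B'+c\}$ if $e$ is undirected, and $d_j(u)=A'$ if $e$ is directed. This gives the stated formulas with $B'-A'$ in place of $\theta_j$. Setting $c=1$ shows that $\theta_j$ is $B'-A'$ truncated at $1$, and in the undirected case also at $-1$. As $c\le1$, the truncation does not change the formulas. $\square$

We also need one integral. The function $h(r)=\int_0^1\min\{1,r/z\}\,dz$ is nondecreasing and at most $1$. For $0<r\le1$ it equals $r(1+\ln(1/r))$. Put $\lambda=1+\ln(\phi N^2)=\mathcal{O}(\log N)$. Distinguishing whether $3Ky$ exceeds $1/(\phi N^2)$, we obtain for all $y\ge0$
$$\int_0^1\min\Bigl\{1,\frac{3Ky}{z}\Bigr\}\,dz\ \le\ 3K\lambda\min\{1,y\}+\frac{\lambda}{\phi N^2}.\tag{4}$$

The following lemma is the heart of the analysis. The *state* of an undirected edge $\{u,v\}$ at time $j$ says whether $T_j$ contains the arc $(u,v)$, the arc $(v,u)$, or neither.

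**Lemma 7** *Let $e$ be an undirected edge, present in $G_{t-1}$ and $G_t$, whose weight has a non-increasing density $g\le\phi$. Fix all other weights, and let $p$ be the probability that update $t$ changes the state of $e$. Then the sum of $w_t$ over the two arcs of $e$ has expectation at most*
$$(2+12K\lambda)\,p+2\lambda/N^2.$$

**Proof:** By Lemma 6, apart from ties of probability zero, $T_j$ contains $(u,v)$ if $c<\theta_j$, contains $(v,u)$ if $c<-\theta_j$, and contains neither arc if $c>|\theta_j|$. Put
$$y=|\theta_t-\theta_{t-1}|,\qquad\beta=\max\{|\theta_{t-1}|,|\theta_t|\}\le1.$$
There are three cases, depending on $c$.

*The state changes.* The two arcs contribute at most $2$. This case accounts for at most $2p$ of the expectation.

*Both trees contain the same arc of $e$.* Then $d(v)-d(u)$ is unchanged. Neither slack changes, and the contribution is zero.

*Neither tree contains an arc of $e$.* Then $c>\beta$. Both arcs have slack at least $c-\beta$ before the update, and both slacks change by $y$. By monotonicity of $g$ and by (4), this case accounts for at most
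$$2\int_\beta^1g(c)\min\Bigl\{1,\frac{3Ky}{c-\beta}\Bigr\}dc\ \le\ 6K\lambda\,g(\beta)\,y+\frac{2\lambda}{N^2}.$$

It remains to show that $g(\beta)\,y\le2p$. After exchanging $u$ and $v$ if necessary, one of the values $\theta_{t-1},\theta_t$ equals $\beta$ and the other equals $\beta-y$. Also $y\le2\beta$. For every $c$ in the interval $(\beta-y/2,\beta)\subseteq(0,1)$, exactly one of the two trees contains the arc $(u,v)$, so the state changes. The density on this interval is at least $g(\beta)$. Hence $p\ge g(\beta)\,y/2$. $\square$

The last step is where undirectedness is used. For a directed edge, $\theta_j$ can vary among negative values, which changes the slack although the edge cannot enter the tree. For an undirected edge, such a variation affects the chances of the opposite arc.

**Theorem 2** *Consider any sequence of insertions and deletions on an undirected graph, fixed independently of the weights. Let the weights be independent, with non-increasing densities on $[0,1]$ bounded by $N^{\mathcal{O}(1)}$. Then* **DIS-SP** *maintains the exact shortest-path tree with probability at least $1-N^{-\gamma}$, in total average-case time*
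$$\mathcal{O}(N\log^4N+\mathbf{E}[R]\log^6N).$$

**Proof:** Whenever the state of an edge changes, one of its arcs enters or leaves the tree. Each change of a parent edge accounts for at most one entering and one leaving arc. So there are at most $2R$ state changes in total. Sum the bound of Lemma 7 over the at most $mU\le2N^2$ pairs $(e,t)$, and add the bound of Lemma 5 with $Z\le R$. This gives
$$\mathbf{E}[W]\le(5+24K\lambda)\,\mathbf{E}[R]+4\lambda+12K=\mathcal{O}\bigl((1+\mathbf{E}[R])\log^2N\bigr).$$
The claim follows from Theorem 1. $\square$

### 3.5 Directed Graphs and Small Distances.

Without undirectedness or monotone densities, we can still bound the cost by the total movement of the distances.

**Lemma 8** *Let $e$ be a directed or undirected edge, present in $G_{t-1}$ and $G_t$, whose weight has density at most $\phi$. With all other weights fixed, the expectation of $w_t$ for each arc of $e$ is at most*
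$$3K\lambda\phi\,\bigl(\min\{1,|A_t-A_{t-1}|\}+\min\{1,|B_t-B_{t-1}|\}\bigr)+\lambda/N^2.$$

**Proof:** By symmetry it suffices to consider the arc $(u,v)$. By Lemma 6 its slack changes by at most $y=|\theta_t-\theta_{t-1}|$. Put $\theta^+=\max\{0,\theta_{t-1}\}$. If the arc is not in $T_{t-1}$, then $c>\theta^+$ and its slack is at least $c-\theta^+$. So the expectation is at most $\phi$ times the integral in (4). Finally, $y\le|A_t-A_{t-1}|+|B_t-B_{t-1}|$. $\square$

To *redraw* the weight of an edge, we insert a parallel copy with a fresh weight and then delete the old copy.

**Theorem 3** *On directed or undirected graphs with independent weights,* **DIS-SP** *maintains the exact shortest-path tree with probability at least $1-N^{-\gamma}$ within the following total average-case times.*

*(a) For a partially dynamic sequence fixed independently of the weights, and densities on $[0,1]$ bounded by $\phi=N^{\mathcal{O}(1)}$, the time is*
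$$\mathcal{O}\bigl(N\log^4N+\phi\,m\,(1+\mathbf{E}[\mathcal{L}])\log^6N\bigr),$$
*where $\mathcal{L}$ is the largest distance of a reachable node in any $G_t$.*

*(b) For weights uniform in $[0,1]$ and $k$ redraws of independent, uniformly random edges of an arbitrary graph, the time is*
$$\mathcal{O}\bigl(N\log^4N+k\,(1+\mathbf{E}[\mathcal{L}_0])\log^6N\bigr),$$
*where $\mathcal{L}_0$ is the largest distance of a reachable node in $G_0$.*

**Proof:** (a) For each edge $e$, the sequences $A_j$ and $B_j$ are monotone. Replacing $c(e)$ by $1$ raises a distance by at most $1$, so their values lie in $[0,\mathcal{L}+1]\cup\{\Lambda\}$. Hence $\sum_t\min\{1,|A_t-A_{t-1}|\}\le\mathcal{L}+2$, and the same holds for $B$. Lemmas 5 and 8, with $Z\le n$, give
$$\mathbf{E}[W]=\mathcal{O}\bigl(N+\phi\,m\,(1+\mathbf{E}[\mathcal{L}])\log^2N\bigr).$$
Now apply Theorem 1.

(b) Let $G_0$ have $m_0$ edges. Before each redraw, the current weights are independent and uniform. Reachability never changes, so $Z=0$ and unreachable nodes keep the distance $\Lambda$. Fix an edge $e$ and set its weight to $1$. Let $D$ be the resulting distance of a reachable endpoint of $e$. Then $\mathbf{E}[D]\le\mathbf{E}[\mathcal{L}_0]+1$.

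Consider an edge $f\neq e$. As a function of $c(f)$, the distance has the form $D=C+\min\{c(f),\vartheta\}$, where $C$ and $\vartheta\in[0,1]$ depend only on the other weights. Up to ties, $f$ lies on the shortest path exactly if $c(f)<\vartheta$. Suppose that $c=c(f)$ is redrawn as $c'$. One of the two updates leaves $D$ unchanged, and the other changes it in expectation by
$$\mathbf{E}\bigl|\min\{c,\vartheta\}-\min\{c',\vartheta\}\bigr|\le2\,\mathbf{E}\bigl[\vartheta-\min\{c,\vartheta\}\bigr]=\vartheta^2=2\,\mathbf{E}\bigl[c\cdot\mathbf{1}_{c<\vartheta}\bigr].$$
Average the right-hand side over the other weights and sum over all $f\neq e$. The result is at most twice the expected weight of the shortest path, that is, at most $2\mathbf{E}[D]$. So for a random $f$, the expected change of $D$ is at most $2(\mathbf{E}[\mathcal{L}_0]+1)/m_0$, not counting the case $f=e$.

We insert this bound into Lemma 8 and sum over all $e$. The two copies of the redrawn edge itself add only $\mathcal{O}(1)$ to $W$. Thus each redraw adds $\mathcal{O}((1+\mathbf{E}[\mathcal{L}_0])\log^2N)$ to $\mathbf{E}[W]$. Lemma 5 and Theorem 1 complete the proof. $\square$

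### 3.6 Limits.

For sparse digraphs with uniform weights, the factor $\mathcal{L}$ in Theorem 3(a) is unavoidable if the tree is kept explicitly. To see this, let $2\le q\le k$. Take nodes $p_0=s,p_1,\dots,p_q$, and join consecutive ones by directed paths of six arcs. Add two hubs $h_0,h_1$, the arcs $(p_i,h_{i\bmod2})$, and arcs from both hubs to each of $k$ leaves. Then $m=\mathcal{O}(k)$ and $\mathcal{L}\le6q+2$.

Delete the arcs $(p_i,h_{i\bmod2})$ for $i=0,\dots,q-2$ in this order. With probability at least $1/4$, the two paths that follow $p_i$ both weigh more than $2$. In that event all leaves are children of $h_{i\bmod2}$ before the deletion at $p_i$, and children of the other hub afterwards. Hence $\mathbf{E}[R]\ge k(q-1)/4=\Omega(m\,(1+\mathbf{E}[\mathcal{L}]))$.

The next reduction, in the style of [20], explains the assumptions of Theorem 2.

**Proposition 1** *The Boolean product of two $k\times k$ matrices can be read off the shortest-path trees of an update sequence with $N=\mathcal{O}(k^2)$ and $\mathbf{E}[R]=\mathcal{O}(k^2)$. This can be done both (a) in a directed graph with uniform random weights, and (b) in an undirected graph with prescribed generic weights.*

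**Proof:** To multiply $X$ by $Y$, take nodes $u_1,\dots,u_k$ and $v_1,\dots,v_k$, with an edge from $u_i$ to $v_j$ whenever $Y_{ij}=1$. Each $v_j$ also has a *guard edge* from $s$. For each row of $X$ we *switch on* the nodes $u_i$ selected by that row. We then probe each $v_j$ by deleting its guard edge, looking at its parent, and inserting a new guard edge. Finally we switch the nodes off again. This makes $\mathcal{O}(k^2)$ updates.

(a) Add a directed path of $k$ arcs from $s$ to a node $z$, and switch on $u_i$ by inserting the arc $(z,u_i)$. During its probe, $v_j$ is reachable exactly if the corresponding entry of the product is $1$. The path weighs more than $1$ with probability $1-1/k!$. In that event every guard edge is a tree edge, so each update changes at most one parent. In any event $R=\mathcal{O}(k^3)$. Hence $\mathbf{E}[R]=\mathcal{O}(k^2)$.

(b) Give the matrix edges weight $0.2$ and the guard edges weight $0.3$. Add permanent edges $\{s,u_i\}$ of weight $0.3$ and $\{s,v_j\}$ of weight $0.45$. Switch on $u_i$ by inserting an edge $\{s,u_i\}$ of weight $0.2+i/(100k)$. Every path with two or more edges weighs at least $0.4$. So only a probed node can have a parent other than $s$, and it has one exactly if the corresponding entry of the product is $1$. Each update changes at most one parent edge. $\square$

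Thus a guarantee like that of Theorem 2 in either of these two settings would yield Boolean matrix multiplication in $\tilde{\mathcal{O}}(k^2)$ expected operations.

## 4 Conclusions

Individual step-widths can follow the slack of an edge as well as the degree of a node. In undirected graphs with uniform random weights, and for updates that do not depend on the weights, this makes the maintenance of an exact shortest-path tree cost only polylogarithmically more than writing down its changes.

Our algorithm is sequential, and it does not address the parallel questions raised in [15]. The pivots of a sweep are performed one after another. It would be interesting to process batches of updates with the same work and small parallel time.

Three further questions remain. Can the factor $\log^6N$ be reduced substantially? Four of its logarithms come from the spanning forest. Can the error probability be removed? Finally, can all $n$ shortest-path trees of a randomly weighted undirected graph be maintained in polylogarithmic time per update and per change? Running $n$ copies of **DIS-SP** leaves an additive $\tilde{\mathcal{O}}(n)$ per update.
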